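\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}\mathrm{ar}}
\newcommand{\Cov}{\mathbb{C}\mathrm{ov}}
\newcommand{\Pro}{\mathrm{Pr}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\TCF}{\mathrm{TCF}}
\newcommand{\err}{\sqrt n\,(\widehat{\TCF}-\TCF)}
\newcommand{\bpi}{\boldsymbol{\pi}}

\title{Asymptotically Optimal Distances for Nearest-Neighbor Estimation of ROC Surfaces Under Verification Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest-neighbor imputation corrects verification bias in the estimated ROC surface of a continuous diagnostic test. We determine how far the choice of the distance can reduce the asymptotic covariance matrix at given cut points. The number $K$ of neighbors is fixed and the disease status is missing at random. The test and the covariates range over a box, on which their density and the verification and disease probabilities are Lipschitz and nondegenerate. We prove that the covariance formula of To Duc, Chiogna and Adimari is a lower bound for all nonrandom distances that select asymptotically close donors. With one or two covariates, no norm attains the bound, whereas an explicit logarithmic metric does. In the same setting, if donors must lie with probability $0.9$ in a ball of volume $N/n$, the smallest possible excess over the bound has exact order $1/N$ for large $N$. For regular translation-invariant distances, the bound is attained if and only if the additive energy of small balls tends to zero.
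\end{abstract}

\section{Introduction}
Before a diagnostic test enters clinical use, its ability to separate the stages of a disease has to be measured. When there are three ordered classes and the test result $T$ is continuous, two cut points $c_1<c_2$ define a classification rule. The three probabilities of a correct classification, given the class, are the true class fractions (TCF's). As the cut points vary, they trace the receiver operating characteristic (ROC) surface.

Often the true class is ascertained only for some patients, chosen on the basis of $T$ and of covariates $A$. An analysis restricted to these patients suffers from verification bias. To remove it without parametric models, \citet{toduc} replace each missing disease status by the average status of the $K$ nearest verified patients, called the donors. Building on \citet{ning}, they give an explicit matrix $\Xi$ for the asymptotic covariance of the estimated TCF's. This matrix does not involve the distance. The authors compare the Euclidean, Manhattan, Canberra and Mahalanobis distances by simulation, and leave the choice to the analyst.

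For the Euclidean distance, the literature on matching shows that the variance has a further term, which comes from the unequal sizes of Voronoi cells. \citet{abadie} compute it for a scalar matching variable, and \citet{chen} obtain it in every dimension $d$. For $K=1$, its coefficient is the variance of the volume of the typical Poisson--Voronoi cell. This equals about $0.28$ in the plane \citep{gilbert} and decays exponentially with $d$ \citep{alishahi,devroye}. The term disappears when $K$ diverges at a suitable rate \citep{lin}. All these results concern Euclidean neighbors. They do not tell us whether another distance can remove the term when $d$ and $K$ are fixed, or whether it can do better still.

In this paper, we answer both questions under the regularity conditions of Section 2. First, $\Xi$ is a lower bound for every nonrandom distance that selects asymptotically close donors, even if the distance varies with the location and the sample size (Theorem \ref{th:lower}). Second, when $(T,A)$ has dimension $d=2$ or $3$, the bound is attained for every $K$ by the metric
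\begin{equation}\label{eq:log}
\delta_{\log}(x,z)=\sum_{i=1}^d\frac1{\log(1+1/|x_i-z_i|)}
\end{equation}
(Theorem \ref{th:iff}). Thus, in these dimensions, the formula of \citet{toduc} is the exact minimum over such distances, although it is the asymptotic covariance for no norm. We also characterize the regular translation-invariant distances that attain the minimum. Finally, we find the exact order of the loss incurred by using a norm (Theorem \ref{th:norm}) or by keeping the donors close (Theorem \ref{th:reach}).

Nonconvex neighborhoods have been considered for other purposes. \citet{aggarwal} propose fractional $\ell_p$ distances to improve contrast in high dimensions, and hyperbolic regions underlie the layered nearest neighbors studied by \citet{biau}. To our knowledge, their effect on the variance of matching estimators has not been studied.

The paper proceeds as follows. Section 2 recalls the estimators. The lower bound is proved in Section 3, and its attainment is studied in Section 4. Section 5 gives a numerical illustration and Section 6 concludes.

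\section{Nearest-neighbor estimators of ROC surfaces}
Consider $n$ independent and identically distributed patients. For each of them, $X=(T,A)\in\R^d$, $d\ge2$, is observed. The disease status $D=(D_1,D_2,D_3)^\top$ is a vector of class indicators, observed only when the verification indicator $V$ equals $1$. We assume that $V$ and $D$ are independent given $X$. Let $\pi(x)=\Pro(V=1|X=x)$, $\rho(x)=\E(D|X=x)$ and $\theta_k=\E D_k$. Throughout, $K$ is fixed and the following condition holds.
\begin{itemize}
\item[(C)] $X$ has a density $f$ on a compact box $S$ with sides parallel to the axes. The functions $f$, $\pi$, $1-\pi$, $\rho_1,\rho_2,\rho_3$ are Lipschitz and strictly positive on $S$. The cut points $c_1<c_2$ are interior to the range of $T$.
\end{itemize}
We put $g=f\pi$ and $g_0=f(1-\pi)$, both extended by zero outside $S$, and $w=(1-\pi)/\pi$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L^2(\R^d)$, $|B|$ for volume and $\succeq$ for the positive semidefinite order. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\bpi=3.14\ldots$

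A \emph{distance} is a nonrandom Borel function $\delta(x,z)$ such that, for each $x$, the level sets of $\delta(x,\cdot)$ have volume zero. For an unverified patient $i$, order the verified patients $j$ by increasing $\delta(X_i,X_j)$, and let $Z_1(i),Z_2(i),\ldots$ be their values of $X$. The first $K$ of them are the donors of $i$. The event that at most $K+1$ patients are verified has exponentially small probability and will be ignored.

Let $\hat D_i$ be $D_i$ if $V_i=1$, and the average status of the donors otherwise. Let $H_1,H_2,H_3$ be the indicators of $T<c_1$, $c_1\le T<c_2$ and $T\ge c_2$, so that $\TCF_k=\E[H_k(X)D_k]/\theta_k$. The estimators of \citet{toduc} are
\[
\widehat{\TCF}_k=\frac1{n\hat\theta_k}\sum_{i=1}^nH_k(X_i)\hat D_{ki},\qquad
\hat\theta_k=\frac1n\sum_{i=1}^n\hat D_{ki},\qquad k=1,2,3,
\]
with $0/0=0$. Let $G(x)$ be the diagonal matrix with entries $\{H_k(x)-\TCF_k\}/\theta_k$. By (C), these are bounded away from zero in absolute value. Put $\Sigma=\mathrm{diag}(\rho)-\rho\rho^\top$ and $\Omega=G\Sigma G$. Since $1+(1-\pi)+(1-\pi)^2/\pi=1/\pi$, the matrix computed in Section 3.3 and Appendix 2 of \citet{toduc} can be written as
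\begin{equation}\label{eq:Xi}
\Xi=\Cov\{G(X)\rho(X)\}+\E\left[\left\{\frac1{\pi(X)}+\frac{1-\pi(X)}K\right\}\Omega(X)\right].
\end{equation}
Excess covariance will be measured in multiples of
\[
\Lambda=\E\left[\frac{\{1-\pi(X)\}^2}{\pi(X)}\,\Omega(X)\right]=\int_Sgw^2\Omega\ud x .
\]
Both matrices are positive definite. Indeed, $t^\top\Omega(x)t=0$ means that $G(x)t$ has three equal entries, and this can hold on both $\{T<c_1\}$ and $\{c_1\le T<c_2\}$ only if $t=0$.

Let $M_j$ be the number of patients for whom $j$ is a donor, and let $W_j=G(X_j)+K^{-1}\sum_iG(X_i)$, the sum being over these patients. Then
\begin{equation}\label{eq:dec}
L_n:=\mathrm{diag}(\hat\theta_k/\theta_k)\,\err=\frac1{\sqrt n}\sum_{i=1}^nG(X_i)\rho(X_i)+\sqrt n\,b_n+U_n,
\end{equation}
where
\[
b_n=\frac1{nK}\sum_{i=1}^n(1-V_i)G(X_i)\sum_{l=1}^K\{\rho(Z_l(i))-\rho(X_i)\},\qquad
U_n=\frac1{\sqrt n}\sum_{j=1}^nV_jW_j\{D_j-\rho(X_j)\}.
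\]
Note that $\E[G(X)\rho(X)]=0$. Given $\mathcal X=\{(X_i,V_i)\}_{i\le n}$, the summands of $U_n$ are independent and centered, and the covariance matrix of $U_n$ is $\Psi_n=n^{-1}\sum_jV_jW_j\Sigma(X_j)W_j$. A superscript $(j)$ will indicate that a statistic is recomputed without patient $j$, with the normalizing factors unchanged. We abbreviate $Z_l(1)$ to $Z_l$.

\section{A lower bound for arbitrary distances}
Here the distance $\delta_n$ may depend on $n$. It need not be symmetric or satisfy the triangle inequality. We call the sequence $(\delta_n)$ \emph{local} if, given $V_1=0$, $\max_{l\le K}\|Z_l-X_1\|\to0$ in probability. By compactness, this holds for every fixed distance that is a continuous metric on $S$.

We say that $(\delta_n)$ has \emph{reach at most $N$} if, for all large $n$ and all $x\in S$,
\[
\Pro\Big(\max_{l\le K}\|Z_l-x\|\le r_n\,\Big|\,X_1=x,\ V_1=0\Big)\ge0.9,
\]
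where $r_n$ is the radius of a Euclidean ball of volume $N/n$. A distance with $c\|x-z\|\le\delta(x,z)\le C\|x-z\|$ on $S$ has finite reach. This covers all norms, and also the Canberra distance when $S$ lies in the open positive orthant.

\begin{theorem}\label{th:lower}
Assume (C) and let $(\delta_n)$ be local. Suppose that, along a subsequence, $\err$ converges in distribution to a vector $\zeta$ with finite second moments. Then $\Cov(\zeta)\succeq\Xi$. If, in addition, the reach is at most $N$, then
\[
\Cov(\zeta)\succeq\Xi+\frac1{5\cdot2^dN}\int_Sw^2\Omega\ud x\succeq\Xi+\frac{\Lambda}{5\cdot2^dN\max g}.
\]
\end{theorem}

The limit need not be normal or centered, and nothing is assumed about how often a donor is used.

\begin{proof}
We pass to further subsequences without comment. We shall need to control the $(K+1)$th neighbor. Condition on $X_1=x$, $V_1=0$ and the number $m$ of verified patients. Let $Q$ be the law of $X$ given $V=1$, and $u(z)=Q\{y:\delta_n(x,y)<\delta_n(x,z)\}$, which is uniform under $Q$. The density of $Z_l$ with respect to $Q$ is $m\binom{m-1}{l-1}u^{l-1}(1-u)^{m-l}$. So the likelihood ratio of $Z_{K+1}$ to $Z_K$ is $(m-K)u/\{K(1-u)\}$, and its second moment under the law of $Z_K$ is $(K+1)(m-K)/\{K(m-K-1)\}$. Apply the Cauchy--Schwarz inequality and average over $m$. Uniformly in $x$ and in Borel sets $F$, given $X_1=x$ and $V_1=0$,
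\begin{equation}\label{eq:next}
\Pro(Z_{K+1}\in F)\le\{2\Pro(Z_K\in F)\}^{1/2}+o(1).
\end{equation}
In particular, locality extends to $Z_{K+1}$.

\emph{Step 1: splitting the limit.} Since $\hat\theta_k\le1$, the sequence $L_n$ is tight. Let $U_n'$ be a copy of $U_n$ that is conditionally independent of it given $\mathcal X$. Then $U_n-U_n'$ is a difference of two copies of $L_n$, and is tight. By (C), $\E(U_{n,k}^4|\mathcal X)\le C\Psi_{n,kk}^2$. The Paley--Zygmund inequality gives
\[
\Pro\{(U_{n,k}-U'_{n,k})^2\ge\Psi_{n,kk}\,|\,\mathcal X\}\ge c .
\]
Hence $\Psi_n$ is tight, and so are $U_n$, $Y_n=L_n-U_n$ and $n^{-1}\sum_jV_j\|W_j\|^2$.

We always have $n^{-1}\sum_jV_j\|W_j\|\le C$. By exchangeability, for $R>0$,
\[
\E\big[V_1\|W_1\|\,\I(\|W_1\|>R)\big]\le\E\min\Big\{C,\frac1{nR}\sum_jV_j\|W_j\|^2\Big\},
\]
so $V_1\|W_1\|$ is uniformly integrable. Since $G$ is bounded and continuous outside two hyperplanes, locality gives
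\begin{equation}\label{eq:WM}
\E\big[V_1\|W_1-(1+M_1/K)G(X_1)\|\big]\le\frac1K\,\E\Big[(1-V_1)\sum_{l\le K}\|G(X_1)-G(Z_l)\|\Big]\to0.
\end{equation}
Therefore $M_1$ is uniformly integrable. As $M_1\le n$, this implies $\E M_1^2=o(n)$. Decomposing $\hat\theta_k$ as in \eqref{eq:dec}, with the identity in place of $G$, we obtain $\hat\theta_k\to\theta_k$ in probability. Thus $L_n$ converges in distribution to $\zeta$.

Let $(Y,U,\Psi)$ be a limit in distribution of $(Y_n,U_n,\Psi_n)$. The pair $(Y_n,\Psi_n)$ is a function of $\mathcal X$. Testing against compactly supported continuous functions of this pair, and using the fourth-moment bound, we get $\E(U|Y,\Psi)=0$ and $\E(UU^\top|Y,\Psi)=\Psi$. Consequently,
\begin{equation}\label{eq:split}
\Cov(\zeta)=\Cov(Y)+\E\Psi .
\end{equation}

\emph{Step 2: the term $\Cov(Y)$.} Fix $t\in\R^3$, and put $h=t^\top G\rho$ and $y_n=t^\top Y_n$. Deleting patient $j$ changes the $i$th summand of $b_n$ only if $j=i$ or $j$ is a donor of $i$. Hence
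\[
\sum_j\E\|b_n-b_n^{(j)}\|\le C\,\E\Big[(1-V_1)\max_{l\le K+1}\|Z_l-X_1\|\Big]\to0 .
\]
Let $\chi(y)=R\tanh(y/R)$. The variable $h(X_j)$ is centered and independent of $y_n^{(j)}$, and
\[
\chi(y_n)-\chi(y_n^{(j)})=n^{-1/2}h(X_j)\chi'(y_n^{(j)})+O\big(n^{-1}+\sqrt n\,\|b_n-b_n^{(j)}\|\big).
\]
Multiplying by $n^{-1/2}h(X_j)$ and summing, we find
\[
\E\Big[\chi(y_n)\,n^{-1/2}\sum_jh(X_j)\Big]=\E h(X)^2\;\E\chi'(y_n)+o(1).
\]
By the Cauchy--Schwarz inequality, $\V\{\chi(t^\top Y)\}\ge\E h(X)^2\,\{\E\chi'(t^\top Y)\}^2$. Letting $R\to\infty$ gives $\Cov(Y)\succeq\Cov\{G(X)\rho(X)\}$.

\emph{Step 3: the term $\E\Psi$.} Condition on $V_1=1$. Given all the $V_i$'s and the verified $X_i$'s, the count $M_1$ is binomial, with one trial for each unverified patient. Write its conditional mean as $K\tau_n$. Let $(X^*,\tau,M)$ be a limit in distribution of $(X_1,\tau_n,M_1)$. Then $X^*$ has density proportional to $g$ and, given $(X^*,\tau)$, $M$ is Poisson with mean $K\tau$. For continuous $\psi$,
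\[
\E[V_1M_1\psi(X_1)]=\E\Big[(1-V_1)\sum_{l\le K}\psi(Z_l)\Big]\to K\int\psi g_0\ud x .
\]
By uniform integrability, $\E(\tau|X^*)=w(X^*)$.

Next, $\E\min(R,t^\top\Psi_nt)\ge\E[V_1\min\{R,t^\top W_1\Sigma(X_1)W_1t\}]$. Let $n\to\infty$, using \eqref{eq:WM}, and then $R\to\infty$. We obtain
\begin{align}
\E[t^\top\Psi t]&\ge\Pro(V=1)\,\E\big[(1+M/K)^2\,t^\top\Omega(X^*)t\big]\nonumber\\
&=\int_S\Big\{(1+w)^2+\frac wK+\V(\tau|X^*=x)\Big\}\,g\;t^\top\Omega t\ud x.\label{eq:Psi}
\end{align}
Since $g(1+w)^2=f/\pi$ and $gw=f(1-\pi)$, the first assertion follows from \eqref{eq:split}.

\emph{Step 4: finite reach.} We bound $\V(\tau|X^*)$ from below by showing that a verified patient with many competitors is used less often. For $j\ne1$, let $J_j=V_j\,\I(\|X_j-X_1\|\le2r_n)$ and $p_n=\E(J_j|X_1)=O(1/n)$. Put $\xi_n=\sum_{j\ne1}J_j$, and include $\xi_n$ in the joint limit of Step 3. Given $X^*$, its limit $\xi$ is Poisson with mean $\mu=2^dNg(X^*)$. Moreover, $\E(M|X^*,\tau,\xi)=K\tau$.

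Write $M_1=\sum_{i\ne1}I_i$, where $I_i$ indicates that patient $1$ is a donor of $i$. For $j\notin\{1,i\}$, the difference $\Delta_{ij}=I_i^{(j)}-I_i$ indicates that patient $1$ is the $(K+1)$th neighbor of the unverified patient $i$ and that $j$ is a donor of $i$. Given patient $1$, the variables $I_i^{(j)}$ and $J_j$ are independent. Therefore, for continuous $\psi\ge0$,
\[
\E[\psi(X_1)I_i(p_n-J_j)]=\E[\psi(X_1)\Delta_{ij}(J_j-p_n)].
\]
For $j=i$, the left side is nonnegative, because $I_iJ_i=0$. Also, $\sum_{i,j}\E\Delta_{ij}\le K$. Summing over $i$ and $j$ and using exchangeability, we get
\begin{align*}
\E\big[\psi(X_1)M_1\{(n-1)p_n-\xi_n\}\big]
&\ge\E\Big[(1-V_1)\psi(Z_{K+1})\sum_{l\le K}\I(\|Z_l-Z_{K+1}\|\le2r_n)\Big]-O(1/n)\\
&\ge0.45\,K\int\psi g_0\ud x-o(1).
\end{align*}
The last line holds because, by \eqref{eq:next}, the first $K+1$ neighbors of any $x$ all lie within $r_n$ of it with probability at least $0.9-\sqrt{0.2}-o(1)>0.45$.

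The variable on the left is bounded above by $CM_1$, which is uniformly integrable. Fatou's lemma thus carries the inequality to the limit. As $\psi$ is arbitrary, $\E\{\tau(\mu-\xi)|X^*\}\ge0.45\,w(X^*)$. By the Cauchy--Schwarz inequality, $\V(\tau|X^*)\ge w(X^*)^2/(5\mu)$. Substitution in \eqref{eq:Psi} completes the proof.
\end{proof}

\section{Translation-invariant distances}
\subsection{The proposed distance}
Let $\delta(x,z)=\delta_0(z-x)$, where $\delta_0\ge0$ is even and continuous, vanishes only at the origin, tends to infinity at infinity, and has level sets of volume zero. The function $\varphi(u)=|\{v:\delta_0(v)\le\delta_0(u)\}|$ ranks neighbors in the same way as $\delta_0$. The ball $B_a=\{\varphi\le a\}$ has volume $a$ and shrinks to the origin as $a\to0$. We call such a distance \emph{regular} if
\begin{itemize}
\item[(D1)] $|(x+B_a)\cap S|\ge ca$ for all $x\in S$ and all small $a$;
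\item[(D2)] $\int_{B_a}\|u\|^2\ud u=o(a^{3/2})$ as $a\to0$.
\end{itemize}
Condition (D2) controls the bias. It forces $d\le3$, since the integral is at least $ca^{1+2/d}$. For $d\le3$, every norm is regular. If $\delta_0$ is invariant under sign changes of the coordinates, (D1) holds with $c=2^{-d}$.

The distance that we propose is \eqref{eq:log}. It is a metric, because
\[
\frac1{\log(1+1/t)}=\int_0^1t^s(1+t)^{1-s}\ud s
\]
is concave and strictly increasing in $t\ge0$ and vanishes at zero. It has no tuning parameter and costs about as much to evaluate as the Manhattan distance. Its small balls are crosses, whose volume is spread over many aspect ratios. As a result, two patients who share a donor usually see almost disjoint sets of competitors for that donor. We now make this precise.

\subsection{Asymptotic distribution}
Let $\eta$ be a Poisson process of intensity $\lambda$ on $\R^d$, and let $B(x)=x+B_{\varphi(x)}$ be the ball centered at $x$ that passes through the origin. A verified patient added at the origin serves as a donor on a region of volume
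\[
\mathcal A_\lambda=\int\I\{\eta(B(x))<K\}\ud x .
\]
Its mean is $K/\lambda$. Define $\kappa(\lambda)=\V(\lambda\mathcal A_\lambda/K)$, which is bounded in $\lambda$ by Lemma \ref{lem:energy} below. The next theorem extends to regular distances the form of the variance found by \citet{chen} in the Euclidean case.

\begin{theorem}\label{th:clt}
Assume (C) and let $\delta$ be regular. Then $\Xi_n^{-1/2}\err\stackrel{d}{\to}\mathcal N(0,I_3)$, where
\[
\Xi_n=\Xi+\int_S\kappa(ng(x))\,g(x)w(x)^2\,\Omega(x)\ud x .
\]
\end{theorem}

\begin{proof}
For $x,z\in S$, let $q(x,z)=\int_{B_{\varphi(z-x)}}g(x+v)\ud v$. This is the probability that a given patient is verified and is closer to $x$ than $z$ is. By (D1), $q(x,z)\ge c\varphi(z-x)$. The function $P_n(q)=\Pro\{\mathrm{Bin}(n-2,q)<K\}$ satisfies $P_n(q)+|P_n'(q)|/n\le Ce^{-cnq}$.

In the same way, a verified patient at $z$ is a donor of $k$ given patients at $x_1,\ldots,x_k$ with probability at most $C\exp\{-cn\max_i\varphi(x_i-z)\}$. Bound the maximum from below by the average, and use $\int e^{-t\varphi}=1/t$. It follows that every moment of $M_1$ given $X_1=z$ is bounded, uniformly in $n$ and $z$. In particular, $M^*=\max_jM_j$ satisfies $\E(1+M^*)^4\le\{n\E(1+M_1)^8\}^{1/2}=O(\sqrt n)$.

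Let $\epsilon_n=\sup\{\|u\|:u\in B_{(\log n)^2/n}\}$, which tends to zero. Outside an event whose probability is smaller than any power of $1/n$, every unverified patient has its first $K+1$ neighbors within $\epsilon_n$.

\emph{The bias.} Put $\Theta(x,z)=g_0(x)g(z)P_n(q(x,z))G(x)$. Exchanging $x$ and $z$, we have
\[
\E b_n=\frac{n-1}{2K}\int_S\int_S\{\Theta(x,z)-\Theta(z,x)\}\{\rho(z)-\rho(x)\}\ud x\ud z .
\]
A translation by $u$ changes each of $g$ and $g_0G$ by at most $C\|u\|$ in $L^1(\R^d)$. Since $\varphi$ is even, this also gives $\int|q(x,x+u)-q(x+u,x)|\ud x\le C\varphi(u)\|u\|$. Hence
\[
\|\E b_n\|\le Cn\int_{S-S}\|u\|^2e^{-cn\varphi(u)}\ud u
\le Cn^2\int_0^\infty e^{-cna}\int_{B_a\cap(S-S)}\|u\|^2\ud u\ud a=o(n^{-1/2}),
\]
by (D2). The Efron--Stein inequality yields
\[
\E\|b_n-\E b_n\|^2\le\sum_j\E\|b_n-b_n^{(j)}\|^2\le\frac{C\epsilon_n^2}n\,\E(1+M_1)^2+o(1/n)=o(1/n).
\]
Thus $\sqrt n\,b_n=o_p(1)$.

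\emph{The conditional covariance.} Outside the exceptional event, $W_j=(1+M_j/K)G(X_j)$ unless $T_j$ is within $\epsilon_n$ of a cut point. So $\Psi_n=\tilde\Psi_n+o_p(1)$, with $\tilde\Psi_n=n^{-1}\sum_jV_j(1+M_j/K)^2\Omega(X_j)$. Deleting an unverified patient lowers $K$ counts by one. Deleting a verified patient $j$ removes its term and redistributes $M_j$ uses. In both cases, $\tilde\Psi_n$ changes by at most $C(1+M^*)^2/n$. By the Efron--Stein inequality, its entries have variance $O(n^{-1/2})$.

To find its mean, condition on $V_1=1$ and $X_1=z$, with $z$ interior to $S$, and set $\lambda=ng(z)$. Then
\[
\E[M_1(M_1-1)]=(n-1)(n-2)\iint g_0(z+x)g_0(z+y)\,\Pi_n(x,y)\ud x\ud y,
\]
where $\Pi_n(x,y)$ is the probability that each of $z+B(x)$ and $z+B(y)$ contains fewer than $K$ verified patients among the remaining $n-3$.

Restrict the integral to $x,y\in B_{R/n}$. By the exponential bound above, the error tends to zero as $R\to\infty$, uniformly in $n$. The same is true of the corresponding integral for $n^2\E\mathcal A_\lambda^2$. The restricted domain has volume $R^2/n^2$, and on it both balls shrink uniformly to $z$. By Poisson approximation and continuity of $g$, we have there, uniformly,
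\[
\Pi_n(x,y)=\Pro\{\eta(B(x))<K,\ \eta(B(y))<K\}+o(1).
\]
Hence $\E[M_1(M_1-1)]=K^2w(z)^2\{1+\kappa(\lambda)\}+o(1)$. With one ball in place of two, the same argument gives $\E M_1\to Kw(z)$. Therefore
\[
\E(1+M_1/K)^2=\{1+w(z)\}^2+w(z)/K+w(z)^2\kappa(\lambda)+o(1).
\]
Integrating over $z$, by dominated convergence, we get $\Psi_n=\Xi_n-\Cov\{G(X)\rho(X)\}+o_p(1)$.

Finally, the summands of $U_n$ are bounded by $C(1+M^*)/\sqrt n=o_p(1)$. So the conditional characteristic function of $U_n$ given $\mathcal X$ is $\exp(-t^\top\Psi_nt/2)+o_p(1)$. The first term on the right of \eqref{eq:dec} is a function of $\mathcal X$ and obeys the ordinary central limit theorem. Since $\hat\theta_k\to\theta_k$ in probability, the result follows.
\end{proof}

\subsection{The asymptotic covariance matrix}
For a set $B$ of finite positive volume, let $\gamma_B(y)=|B\cap(B+y)|$. The normalized \emph{additive energy} of $B$ \citep[see][]{tao} is
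\[
\En(B)=\frac{\|\gamma_B\|_2^2}{|B|^3}=\Pro(u+u'-u''\in B),
\]
where $u,u',u''$ are independent and uniform on $B$. It is invariant under invertible linear maps. We write $\gamma_a$ for $\gamma_{B_a}$.

\begin{lemma}\label{lem:energy}
There are constants depending only on $K$ such that, for every distance of Section 4.1, regular or not,
\[
c\,\En(B_{1/\lambda})^{(2K+1)/3}\le\kappa(\lambda)\le C\int_0^\infty a^3e^{-a/4}\,\En(B_{a/\lambda})\ud a .
\]
\end{lemma}

\begin{proof}
By a dilation, we may take $\lambda=1$. We use the covariance identity of \citet[Theorem 1.1]{last}: for square-integrable functions $\Phi,\Phi'$ of $\eta$,
\[
\Cov(\Phi,\Phi')=\sum_{m\ge1}\frac1{m!}\int\E[\mathsf D_{z_1}\cdots\mathsf D_{z_m}\Phi]\;\E[\mathsf D_{z_1}\cdots\mathsf D_{z_m}\Phi']\ud z_1\cdots\ud z_m,
\]
where $\mathsf D_z$ is the change caused by adding a point at $z$. Keeping the first term is a standard way to bound a variance from below; see \citet{schulte} for its use with Voronoi cells.

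Let $N_a$ be Poisson with mean $a$, $p(a)=\Pro(N_a=K-1)$ and $\sigma(a)^2=\V\{\I(N_a<K)\}$. For $a=\varphi(x)$, $b=\varphi(y)$ and $J=|B(x)\cap B(y)|$, the identity takes the form
\[
\Cov\big[\I\{\eta(B(x))<K\},\I\{\eta(B(y))<K\}\big]=\sum_{m\ge1}\frac{J^m}{m!}\beta_m(a)\beta_m(b),
\]
where $\beta_m(a)$ is the mean at $N_a$ of the $m$th forward difference of $\I(\cdot<K)$. In particular, $\beta_1=-p$ and $\sum_ma^m\beta_m(a)^2/m!=\sigma(a)^2$. Since $J\le\sqrt{ab}$, the Cauchy--Schwarz inequality bounds the covariance by $J\bar p(a)\bar p(b)$, with $\bar p(a)=\sigma(a)/\sqrt a$.

For $h\ge0$, let $F_h(z)=\int h(\varphi(x))\I\{z\in B(x)\}\ud x$. Integrating the last bound over $x$ and $y$, and keeping the first term of the identity for $\mathcal A_1$, we obtain
\begin{equation}\label{eq:sand}
\|F_p\|_2^2\le K^2\kappa(1)\le\|F_{\bar p}\|_2^2 .
\end{equation}
Now $z\in B(x)$ means $\varphi(x-z)\le\varphi(x)$, and the reflection $x\mapsto z-x$ exchanges these two values. For almost every $z$, ties have volume zero, and so
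\begin{equation}\label{eq:refl}
F_h(z)=\frac12\int h\big(\max\{\varphi(x),\varphi(x-z)\}\big)\ud x=\frac12\int_0^\infty h(a)\,\mathrm d_a\gamma_a(z).
\end{equation}

We have $\bar p(a)^2\le\Pro(N_a<K)\le2^Ke^{-a/2}$. Integration by parts in \eqref{eq:refl} gives $F_{\bar p}\le C\int e^{-a/4}\gamma_a\ud a$, and the upper bound follows by the Cauchy--Schwarz inequality. For the lower bound, \eqref{eq:refl} gives $F_p\ge c\,\varepsilon^{K-1}(\gamma_1-\gamma_\varepsilon)$ for $0<\varepsilon<1$. Since $\|\gamma_\varepsilon\|_2^2\le\varepsilon^3$, it suffices to take $\varepsilon^3=\En(B_1)/4$.
\end{proof}

\begin{theorem}\label{th:iff}
Assume (C) and let $d\in\{2,3\}$. For a regular distance,
\begin{equation}\label{eq:opt}
\err\stackrel{d}{\to}\mathcal N(0,\Xi)
\end{equation}
if and only if $\En(B_a)\to0$ as $a\to0$. The metric $\delta_{\log}$ is regular and satisfies \eqref{eq:opt} for every $K\ge1$.
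\end{theorem}

\begin{proof}
By Theorem \ref{th:clt}, \eqref{eq:opt} is equivalent to $\Xi_n\to\Xi$. If $\En(B_a)\to0$, then Lemma \ref{lem:energy} and dominated convergence give $\kappa(\lambda)\to0$ as $\lambda\to\infty$, so $\Xi_n\to\Xi$.

Conversely, suppose that $\En(B_{a_j})\ge c$ for a sequence $a_j\to0$. Since $\gamma_a$ increases with $a$, we have $\En(B_a)\ge c(a_j/a)^3$ for $a\ge a_j$. Take $n_j=\lfloor1/(a_j\max g)\rfloor$. Then $1/\{n_jg(x)\}\in[a_j,Ca_j]$ on $S$, and Lemma \ref{lem:energy} gives $\Xi_{n_j}\succeq\Xi+c\Lambda$.

The metric $\delta_{\log}$ satisfies (D1) by sign invariance. Condition (D2) and the convergence $\En(B_a)\to0$ are verified in Appendix 1.
\end{proof}

\subsection{Choice of the distance measure}
When the balls $B_a$ are dilates of one set, $\kappa(\lambda)$ is a constant $\kappa$, and the covariance in Theorem \ref{th:clt} is $\Xi+\kappa\Lambda$. For norms, $\kappa$ can be found up to constants that depend neither on $K$ nor on $d$. The constant $\kappa$ is defined in every dimension, although Theorem \ref{th:clt} requires $d\le3$.

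\begin{theorem}\label{th:norm}
For every $d\ge2$, every $K\ge1$ and every norm on $\R^d$ with unit ball $B$,
\[
\frac{\En(B)}{3K}\le\kappa\le\frac{5\,\En(B)}K,\qquad\text{and}\qquad\En(B)\ge\binom{2d}d\Big/\binom{3d}d .
\]
In particular, every norm has $\kappa\ge2/(15K)$ if $d=2$, and $\kappa\ge5/(63K)$ if $d=3$.
\end{theorem}

\begin{proof}
Normalize $|B|=1$, and write $\gamma=\gamma_B$ and $\En=\En(B)$. The function $\gamma$ is Lipschitz with compact support. For a unit vector $v$, we have $\gamma(rv)=\int_{v^\perp}(\ell(y)-r)_+\ud y$, where $\ell(y)$ is the length of the chord of $B$ through $y$ in direction $v$. For $\ell\ge\ell'$,
\[
\int_0^{\ell'}r^{d+1}\ud r\le\frac{d(d+1)}2\int_0^{\ell'}(\ell-r)(\ell'-r)r^{d-1}\ud r,
\]
with equality when $\ell=\ell'$. Integrating over pairs of chords and over $v$ gives $\|z\cdot\nabla\gamma\|_2^2\le d(d+1)\En/2$.

The maps $\mathsf T_sh(z)=e^{-s/2}h(e^{-s/d}z)$ form a unitary group on $L^2(\R^d)$, and $\gamma_a=a^{3/2}\mathsf T_{\log a}\gamma$. Let $\nu$ be the spectral measure of $\gamma$, so that $\langle\mathsf T_s\gamma,\gamma\rangle=\int e^{\mathrm ist}\nu(\mathrm dt)$. Its total mass is $\En$, and $\gamma_a\mapsto a^{3/2+\mathrm it}$ extends to an isometry into $L^2(\nu)$. Since $\langle\gamma,z\cdot\nabla\gamma\rangle=-d\En/2$,
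\begin{equation}\label{eq:nu}
\int t^2\,\nu(\mathrm dt)=\Big\|\frac\gamma2+\frac{z\cdot\nabla\gamma}d\Big\|_2^2\le\Big(\frac14+\frac1{2d}\Big)\En\le\frac\En2 .
\end{equation}
By \eqref{eq:refl},
\[
\|F_p\|_2^2=\frac9{16}\int\Big(1+\frac{4t^2}9\Big)\frac{|\Gamma(K+\frac12+\mathrm it)|^2}{\Gamma(K)^2}\,\nu(\mathrm dt).
\]
The product formula $|\Gamma(x+\mathrm it)/\Gamma(x)|^2=\prod_{k\ge0}\{1+t^2/(x+k)^2\}^{-1}$ shows that
\[
\Big(1+\frac{4t^2}9\Big)\frac{|\Gamma(K+\frac12+\mathrm it)|^2}{\Gamma(K+\frac12)^2}\ge\prod_{k\ge0}\Big\{1+\frac{t^2}{(k+5/2)^2}\Big\}^{-1}\ge e^{-t^2/2}.
\]
The ratio $\Gamma(K+\frac12)^2/\{K\Gamma(K)^2\}$ increases with $K$ from the value $\bpi/4$. By Jensen's inequality and \eqref{eq:nu}, $\|F_p\|_2^2\ge(9\bpi/64)e^{-1/4}K\En>K\En/3$. With \eqref{eq:sand}, this is the lower bound on $\kappa$.

By \eqref{eq:nu} again, $\|\partial_a\gamma_a\|_2^2\le11a\En/4$. So \eqref{eq:refl} gives $\|F_{\bar p}\|_2^2\le(11/16)\En\,(\int\sigma)^2$. Let $E$ be a gamma variable with shape $K$ and unit scale. Then $\sigma(a)^2=\Pro(E>a)\Pro(E\le a)$, $\V(E)=K$ and $\E(E-K)^4\le9K^2$. By the Cauchy--Schwarz inequality,
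\[
\Big(\int\sigma\Big)^2\le\frac{\bpi}{\sqrt K}\int\sigma(a)^2\{K+(a-K)^2\}\ud a\le\frac{\bpi}{\sqrt K}\Big(K\,\E|E-K|+\frac{\E|E-K|^3}3\Big)\le2\bpi K .
\]
As $11\bpi/8<5$, the upper bound follows.

The bound on $\En$ uses the classical comparison with a cone, as in Berwald's inequality. By the Brunn--Minkowski inequality, $\gamma^{1/d}$ is concave on its support, with maximum $\gamma(0)=1$. Hence $m(t)=|\{\gamma^{1/d}>t\}|$ is such that $m(t)/(1-t)^d$ is nondecreasing on $[0,1)$. Since $\int\gamma=1$, Chebyshev's association inequality gives
\[
\En=\frac{\int_0^12t^{2d-1}m(t)\ud t}{\int_0^1t^{d-1}m(t)\ud t}\ge\frac{\int_0^12t^{2d-1}(1-t)^d\ud t}{\int_0^1t^{d-1}(1-t)^d\ud t}=\binom{2d}d\Big/\binom{3d}d.\qedhere
\]
\end{proof}

For the Euclidean norm and $K=1$, the order of $\kappa$ as a function of $d$ is due to \citet{alishahi}. For the Euclidean norm and general $K$, the quantity $K^2(1+\kappa)$ is the constant $\alpha(K,d)$ of \citet{chen}. Theorem \ref{th:norm} shows that $\alpha(K,d)/K^2\to1$ at the exact rate $1/K$, which gives the first limit conjectured in their Remark 3.1.

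By Theorem \ref{th:lower}, a local distance that attains $\Xi$ cannot have finite reach. We now show that the rate $1/N$ in that theorem cannot be improved, even among metrics.

\begin{theorem}\label{th:reach}
Assume (C) and let $d\in\{2,3\}$. There are constants $N_0$ and $C$, depending only on $K$, $d$ and $\min_Sg$, with the following property. For every $N\ge N_0$, some regular metric has reach at most $N$ and gives $\err\stackrel d\to\mathcal N(0,\Xi+\kappa\Lambda)$ with $\kappa\le C/N$.
\end{theorem}

\begin{proof}
We use a ball with many thin spikes. For $R\ge4$, choose a smooth function $\vartheta$ of period one and mean one, with values in $[1/R,R]$, that equals $1/R$ outside an interval of length $2/R$ in each period. Let $v(u)$ be the volume of a Euclidean ball of radius $\|u\|$, and $s(u)=u_1^2/\|u\|^2$. For an integer $m$, put
\[
\omega(u)=\{v(u)/\vartheta(ms(u))\}^{1/d},\qquad\omega(0)=0,\qquad B^{m}=\{\omega\le1\}.
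\]
The function $\omega$ is homogeneous of degree one, and is positive and smooth outside the origin. So $\omega(u+u')\le\omega(u)+L\omega(u')$ for some $L\ge1$. Since $(1+Lt)^{1/L}\le1+t\le1+t^{1/L}$ on $[0,1]$, the function $\delta_0=\omega^{1/L}$ defines a metric. It is regular, by sign invariance and homogeneity.

We next bound the energy. Fix $y\ne0$ with $\nabla s(-y)\ne0$, as is the case for almost every $y$. The map $u\mapsto(s(u),s(u-y))$ is analytic on the connected set $\R^d\setminus\{0,y\}$. If its rank were everywhere below two, letting $u\to0$ along rays would show that every $\nabla s(u)$ is parallel to $\nabla s(-y)$. This is impossible, because $\nabla s(u)$ is orthogonal to $u$ and is nonzero on a dense set. So the rank is two almost everywhere, and the map sends absolutely continuous measures to absolutely continuous measures.

By the Riemann--Lebesgue lemma, the fractional parts of $ms(u)$ and $ms(u-y)$ therefore become independent, uniform and independent of $u$ as $m\to\infty$, for $u$ uniform on any ball. With $\chi(u)=\int_0^1\I\{\vartheta(t)\ge v(u)\}\ud t$, it follows that $|B^m|\to\int\chi=1$ and that $\gamma_{B^m}\to\chi*\chi$ almost everywhere. All the sets $B^m$ lie in the Euclidean ball of volume $R$. By bounded convergence and Young's inequality,
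\[
\lim_m\En(B^m)=\|\chi*\chi\|_2^2\le\|\chi\|_2^2=\int_0^1\!\!\int_0^1\min\{\vartheta(t),\vartheta(t')\}\ud t\ud t'\le\frac5R .
\]
Fix $m$ such that $|B^m|\ge1/2$ and $\En(B^m)\le6/R$. Lemma \ref{lem:energy} gives $\kappa\le C/R$.

Finally, (D1) holds with $c=2^{-d}$. So there is $a_0$, depending only on $K$, $d$ and $\min_Sg$, such that $x+B_{a_0/n}$ contains at least $K$ verified patients with probability at least $0.9$, for all $x\in S$ and all large $n$. This set lies in the Euclidean ball of volume $2a_0R/n$ centered at $x$. Take $N_0=8a_0$ and $R=N/(2a_0)$.
\end{proof}

\section{An illustration}
Take one covariate and $K=1$. For norms, $\kappa$ is invariant under invertible linear maps. So the Euclidean distance and every Mahalanobis distance with a fixed matrix have Gilbert's value $\kappa\approx0.2802$ \citep[see][Section 3]{devroye}. For the Manhattan distance, the calculation in Appendix 2 gives
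\begin{equation}\label{eq:man}
\kappa=(3+\bpi)\log2-\frac{\bpi}2-\frac7{12}-2\mathsf G\approx0.2710,
\end{equation}
where $\mathsf G$ is Catalan's constant.

For a simple comparison, let the verification probability be constant and equal to $1/4$. The asymptotic covariance is then $\Cov\{G(X)\rho(X)\}+(4.75+2.25\kappa)\E\Omega(X)$. Table \ref{tab} reports the coefficient of $\E\Omega(X)$. Passing from the Euclidean to the Manhattan distance removes about $3\%$ of the excess over $\Xi$. The logarithmic metric removes all of it.

\begin{table}[ht]
\centering
\caption{Asymptotic constants for $d=2$, $K=1$ and verification probability $1/4$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Distance&$\kappa$&$4.75+2.25\kappa$\\
\midrule
Euclidean or fixed Mahalanobis&0.2802&5.38\\
Manhattan&0.2710&5.36\\
Any norm&$\ge2/15$&$\ge5.05$\\
Logarithmic metric \eqref{eq:log}&0&4.75\\
\bottomrule
\end{tabular}
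\end{table}

\section{Conclusions}
Under condition (C), with one or two covariates and a fixed number of neighbors, the matrix $\Xi$ of \citet{toduc} is the smallest asymptotic covariance that a nonrandom local distance can produce. Confidence ellipsoids based on $\Xi$ have the nominal asymptotic coverage under the logarithmic metric, and a strictly smaller one under every norm. No such distance removes the term $K^{-1}\E[\{1-\pi(X)\}\Omega(X)]$ in \eqref{eq:Xi}.

Some restrictions should be kept in mind. Condition (C) asks for a bounded support and for verification probabilities bounded away from zero, which \citet{toduc} do not assume. Distances fitted to the same sample are outside the scope of Theorem \ref{th:lower}. Finally, the optimality of $\delta_{\log}$ is asymptotic. The logarithms of the aspect ratios in Appendix 1 spread only over a range of order $\sqrt{\log n}$, so we expect the gain to appear slowly, and we make no claim for small samples.

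\appendix
\section{Appendix 1}
Here we study the ball $B=\{u:\delta_{\log}(0,u)\le d/L\}$ as $L\to\infty$. Put $\ell_i=\log(1+1/|u_i|)$, so that $B=\{\sum_i1/\ell_i\le d/L\}$. On $B$, every $\ell_i$ is at least $L/d$. Hence, uniformly on $B$ and in each orthant,
\[
|u_i|=\{1+o(1)\}e^{-\ell_i},\qquad\mathrm du=\{1+o(1)\}e^{-\sum_i\ell_i}\ud\ell .
\]

We first check (D2). The ball contains the cube $\{\min_i\ell_i\ge L\}$, so $|B|\ge e^{-dL}$. By the Cauchy--Schwarz inequality, $3\ell_1+\ell_2+\cdots+\ell_d\ge\beta L$ on $B$, where $\beta=(\sqrt3+d-1)^2/d$. By symmetry of the coordinates,
\[
\int_B\|u\|^2\ud u=d\int_Bu_1^2\ud u\le CL^{d-1}e^{-\beta L}.
\]
For $d=2$ we have $\beta>3.7$, and for $d=3$ we have $\beta>4.6$. In both cases $\beta>3d/2$, which proves (D2).

We now turn to the energy. Put $s=\sum_i\ell_i-dL$ and $y_i=(\ell_i-L)/\sqrt L$. The identity
\[
\frac1\ell=\frac1L-\frac{\ell-L}{L^2}+\frac{(\ell-L)^2}{L^2\ell}
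\]
shows that $B=\{\sum_i(L/\ell_i)y_i^2\le s\}$. In particular, $s\ge0$ on $B$, so that
\begin{equation}\label{eq:prod}
\prod_i|u_i|\le Ce^{-dL}\qquad\text{for all }u\in B.
\end{equation}
Since $\ell_i\le dL+s$, we also have $y_i^2\le s(d+s)$ on $B$ when $L\ge1$.

Let $u$ be uniform on $B$, and use the coordinates $(y_1,\ldots,y_{d-1},s)$. Note that $y_d=s/\sqrt L-\sum_{i<d}y_i$. By the last bound and dominated convergence, the law of these coordinates converges to the one with density proportional to
\[
e^{-s}\,\I\Big\{\sum_{i<d}y_i^2+\Big(\sum_{i<d}y_i\Big)^2\le s\Big\}.
\]
Thus $s=O_p(1)$ and, as $d\ge2$, each of $y_1,\ldots,y_d$ has a continuous limit law.

Take independent uniform points $u,u',u''$ of $B$, and let $m_i=\max(|u_i|,|u_i'|,|u_i''|)$. For each $i$, the pairwise distances between the three values of $\ell_i$ tend to infinity in probability. Hence $|u_i+u_i'-u_i''|/m_i\to1$ in probability. Moreover,
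\[
e^{dL}\prod_im_i\ge\frac{\max(|u_1|,|u_1'|)}{\min(|u_1|,|u_1'|)}\;e^{dL}\min\Big(\prod_i|u_i|,\prod_i|u_i'|\Big).
\]
The ratio on the right tends to infinity in probability, while the remaining factor is $e^{-O_p(1)}$. By \eqref{eq:prod}, $\En(B)=\Pro(u+u'-u''\in B)\to0$.

\section{Appendix 2}
Here we derive \eqref{eq:man}. After a rotation, the Manhattan balls are squares with sides parallel to the axes, and $1+\kappa=\iint e^{-|B(x)\cup B(y)|}\ud x\ud y$. Integrating out the area of the larger square gives
\[
1+\kappa=4\int_0^1r\,\E[\mathsf W_r^{-2}]\ud r .
\]
Here $\mathsf W_r$ is the area of the union of two squares of sides $1$ and $r$, placed independently so that the origin is uniform on the boundary of each. This is the analogue of the Euclidean formula of \citet{devroye}. We evaluate the right side conditionally on each of three cases.

With probability $1/4$, the origin lies on opposite sides of the two squares. Then $\mathsf W_r=1+r^2$, and the value is $1$.

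With probability $1/4$, it lies on corresponding sides. Then $\mathsf W_r=1+r\ell$, where the overhang $\ell$ of the smaller square satisfies $\Pro(\ell>z)=(r-z)^2/r$ for $0\le z\le r$. So $\E[\mathsf W_r^{-2}]=1-2r^{-3}\{\log(1+r^2)-r^2+r^4/2\}$, and the value is $26/3-4\bpi+8\log2$.

With probability $1/2$, it lies on perpendicular sides. Then $\mathsf W_r=1+r^2-rv\min(r,v')$, with $v,v'$ independent and uniform on $[0,1]$. So
\[
\E[\mathsf W_r^{-2}]=\frac{1-r}{1+r^2}+\frac{\log(1+r^2)}{r(1+r^2)} .
\]
Since $\int_0^1\log(1+r^2)/(1+r^2)\ud r=(\bpi/2)\log2-\mathsf G$, the value is $2(1+\bpi)\log2+\bpi-4-4\mathsf G$.

Averaging the three values and subtracting one gives \eqref{eq:man}.

\end{document}
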